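\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\ipw}{{\rm IPW}}
\newcommand{\elw}{{\rm ELW}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dl}{\dot{\ell}}
\newcommand{\tod}{\overset{d}{\longrightarrow}}
\newcommand{\topr}{\overset{p}{\longrightarrow}}

\begin{document}

\title{A projection proof of asymptotic normality for empirical likelihood weighting under capture--recapture sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Empirical likelihood weighting (ELW) allows an M-estimator computed from a subsample of big data to use known moments of the data. Fan, Liu, Liu and Qin showed that, under capture--recapture sampling and a convex loss, the ELW estimator is asymptotically normal and at least as efficient as inverse probability weighting. We give a short proof of their theorem under the same assumptions. First, a single algebraic identity shows that the rescaled ELW weights are close to an orthogonal projection of the vector of ones. This settles their existence and their expansion together. Second, the minimizer of the weighted loss is located from subgradients at finitely many points. The proof needs no Lagrange multiplier, no convex hull argument and no uniform convergence theorem. Its probabilistic tools are Markov's inequality, the law of large numbers and the central limit theorem.
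\end{abstract}

\noindent{\it Keywords}: Big data; Capture--recapture sampling; Empirical likelihood; M-estimation; Orthogonal projection.

\section{Introduction}
\label{sec:intro}

When a dataset is too large for a model to be fitted directly, the model is often fitted to a weighted subsample. The traditional choice is inverse probability weighting (IPW), which goes back to \citet{ht1952}. Building on \citet{liu2021}, \citet{fan2022} proposed empirical likelihood weighting (ELW) for a subsample drawn in two Poisson steps, a design they call capture--recapture sampling. Their main result, Theorem 2 of that paper, gives the limiting distribution of the ELW estimator for a convex and possibly nonsmooth loss. Their efficiency comparison, sampling plan and sample size formulas all rest on it.

A proof of such a result has two tasks: to approximate the weights and to approximate the minimizer of the weighted loss. For the first task, the established method works with a Lagrange multiplier \citep{owen1990, owen2001}, and \citet{fan2022} also express their weights in this way. One shows that the origin is interior to the convex hull of the constraint vectors, bounds the multiplier, expands the equation that defines it, and substitutes the result into the weights. The convex hull step is usually settled by a Glivenko--Cantelli theorem for half-spaces \citep[Remark 2.1]{hjort2009}. Alternatively, \citet{peng2013} obtain existence and the expansion from deterministic inequalities for the multiplier. Weights of this kind have been applied to M-estimation \citep{zhang1995} and to linear functionals \citep{wang2023}. Their first-order agreement with regression weights is familiar in survey sampling \citep{deville1992}. Closest in spirit to our treatment are \citet{duchi2021} and \citet{namkoong2026}, who work directly with the weights and compare empirical likelihood (EL) with its least-squares version. Their objects are optimal values and likelihood ratios, whereas we need the maximizing weights themselves.

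For the second task, the standard tool is the Basic Corollary of \citet{hjort1993}. It is proved by upgrading pointwise convergence of random convex functions to locally uniform convergence \citep{pollard1991} and then comparing the functions on a sphere.

We simplify this route in three places.
\begin{enumerate}
\item After a change of scale, the ELW constraints describe a linear subspace, and we project the vector of ones onto it. If the residual is small in the fourth-power norm, the projection is feasible and is close to the EL solution. This fact replaces the convex hull step, the bound on the multiplier and both expansions.
\item The resulting error bound is in the Euclidean norm. The Cauchy--Schwarz inequality therefore disposes of the random weights in both the score and the nonsmooth remainder.
\item We prove the Basic Corollary directly from the subgradient inequality, without passing through uniform convergence.
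\end{enumerate}
We have not had access to the supplementary file of \citet{fan2022}, so our comparison is with the route just described, and not line by line with their proof. No result from their paper is used.

Section \ref{sec:elw} sets out the model and the theorem. Section \ref{sec:approx} states the two lemmas on which the proof rests, and Section \ref{sec:disc} contains closing remarks. Complete proofs follow in the supplementary material at the end of the paper.

\section{Empirical likelihood weighting estimation}
\label{sec:elw}

\subsection{Setup and IPW}

Let $Z_1,\ldots,Z_N$ be the full data, and let $\ell(z,\theta)$ be a loss with parameter $\theta\in\R^q$. The target $\theta_0$ minimizes $\e\{\ell(Z,\theta)\}$. Two Poisson samples are drawn, the first with a constant probability and the second with a probability depending on the observation. Write $D_{i1}$ and $D_{i2}$ for the inclusion indicators of unit $i$. The following conditions are those of \citet{fan2022}, with the independence of the two draws made explicit.

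\begin{assumption}
\label{as:data}
The triples $(Z_i,D_{i1},D_{i2})$ are independent and identically distributed (i.i.d.), with $Z_i$ distributed as $Z$. Given $Z_i$, the indicators $D_{i1}$ and $D_{i2}$ are independent, with means $\alpha_{10}$ and $\pi(Z_i)$. We write $\alpha_{20}=\e\{\pi(Z)\}$.
\end{assumption}

Let $D_i=\max(D_{i1},D_{i2})$, $S=\{i:D_i=1\}$ and $n=|S|$. Then $\e(D_i\mid Z_i)=\varphi(Z_i)$, where
\[
\varphi(z)=1-(1-\alpha_{10})\{1-\pi(z)\}\geq\alpha_{10}.
\]
The expected sampling fraction is $\alpha_0=\e\{\varphi(Z)\}=1-(1-\alpha_{10})(1-\alpha_{20})$. The IPW estimator $\hat\theta_\ipw$ minimizes $\sum_{i\in S}\ell(Z_i,\theta)/\varphi(Z_i)$.

\begin{assumption}
\label{as:loss}
The loss is convex in $\theta$, and
$\ell(z,\theta_0+t)=\ell(z,\theta_0)+\dl(z)^\T t+\xi(z,t)$
for $t$ near zero. The score satisfies $\e\{\dl(Z)\}=0$, and $B_{\dl\dl}=\e\{\dl(Z)\dl^\T(Z)/\varphi(Z)\}$ is finite. For some positive-definite $V$, as $t\to0$,
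\[
\e\{\xi(Z,t)\}=\tfrac12t^\T Vt+o(\|t\|^2),\qquad
\e\{\xi^2(Z,t)\}=o(\|t\|^2).
\]
\end{assumption}

\subsection{The ELW estimator and its limiting distribution}

Auxiliary information takes the form of a known function $h$ with $\e\{h(Z)\}=0$. Put $h_e(z)=(\varphi(z)-\alpha_0,\,h^\T(z))^\T$, which also has mean zero. The ELW weights $\hat p_i$ vanish outside $S$, and on $S$ they solve
\begin{equation}
\label{eq:el}
\max_{p_i>0}\ \sum_{i\in S}\log p_i
\quad\mbox{s.t.}\quad
\sum_{i\in S}p_i=1,\qquad \sum_{i\in S}p_ih_e(Z_i)=0.
\end{equation}
When \eqref{eq:el} is infeasible, \citet{fan2022} substitute other weights. We show that this event has vanishing probability, so any substitute is allowed. The estimator $\hat\theta_\elw$ is any measurable choice of minimizer of $\sum_{i\in S}\hat p_i\ell(Z_i,\theta)$. Define
\begin{align*}
B_{hh}&=\e\{h_e(Z)h_e^\T(Z)/\varphi(Z)\},&
B_{\dl h}&=\e\{\dl(Z)h_e^\T(Z)/\varphi(Z)\},\\
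B_{11}&=\e\{1/\varphi(Z)\},&
B_{\dl1}&=\e\{\dl(Z)/\varphi(Z)\}.
\end{align*}

\begin{theorem}[Theorem 2 of \citealp{fan2022}]
\label{th:main}
Let Assumptions \ref{as:data} and \ref{as:loss} hold with fixed and known $\alpha_{10},\alpha_{20}\in(0,1)$, and let $B_{hh}$ be finite and positive-definite. As $N\to\infty$, the solution of \eqref{eq:el} and the minimizer $\hat\theta_\elw$ exist with probability tending to one, and the following hold.
\begin{enumerate}
\item[(a)] $\hat\theta_\elw\topr\theta_0$, and
$\sqrt N(\hat\theta_\elw-\theta_0)=-V^{-1}\sqrt N\sum_{i=1}^N\hat p_i\dl(Z_i)+o_p(1)$.
\item[(b)] $\sqrt N(\hat\theta_\elw-\theta_0)\tod\mathcal N(0,\Sigma_\elw)$, where
\[
\Sigma_\elw=V^{-1}(B_{\dl\dl}-B_{\dl h}B_{hh}^{-1}B_{\dl h}^\T)V^{-1}.
\]
\item[(c)] If the constraint on $h$ is dropped from \eqref{eq:el}, then $\sqrt N(\hat\theta_\elw-\theta_0)\tod\mathcal N(0,\Sigma_{\elw0})$, where
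\[
\Sigma_{\elw0}=V^{-1}\{B_{\dl\dl}-B_{\dl1}B_{\dl1}^\T/(B_{11}-\alpha_0^{-1})\}V^{-1}.
\]
\end{enumerate}
\end{theorem}

The proof also shows that $\hat\theta_\ipw$ is asymptotically normal with covariance $V^{-1}B_{\dl\dl}V^{-1}$, and it explains the gain from ELW. To first order, ELW acts as IPW applied to the residual of the score after weighted regression on $h_e$.

\subsection{Case with negligible sampling fraction}

This subsection is not needed for Theorem \ref{th:main}. It records that the same argument applies when the design varies with $N$, while $\ell$, $h$ and the distribution of $Z$ stay fixed.

\begin{assumption}
\label{as:small}
For a sequence $b_N\to\infty$ with $b_N/N\to0$, we have $b_N\alpha_{10}\to\alpha_{1*}\in(0,\infty)$ and $b_N\pi\to\pi_*$ pointwise. The functions $b_N\pi$ are uniformly bounded.
\end{assumption}

Put $\varphi_*=\alpha_{1*}+\pi_*$ and $\alpha_*=\e\{\varphi_*(Z)\}$. Define $C_{\dl\dl}$, $C_{\dl h}$ and $C_{hh}$ like the corresponding $B$ matrices, with $(\varphi_*,\alpha_*)$ in place of $(\varphi,\alpha_0)$.

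\begin{theorem}
\label{th:small}
Let Assumptions \ref{as:data}--\ref{as:small} hold, and let $C_{hh}$ be finite and positive-definite. With the weights \eqref{eq:el},
\[
\sqrt{N/b_N}\,(\hat\theta_\elw-\theta_0)\tod
\mathcal N\big(0,\,V^{-1}(C_{\dl\dl}-C_{\dl h}C_{hh}^{-1}C_{\dl h}^\T)V^{-1}\big).
\]
\end{theorem}

This is a variant of Theorem 3 of \citet{fan2022}. They put the limit $\varphi_*-\alpha_*$ in the constraint and do not state a bound on $b_N\pi$. The two sets of weights coincide when $b_N\pi=\pi_*$, and we make no claim about their version in other cases.

\section{Approximation of the weights and of the minimizer}
\label{sec:approx}

\subsection{Nearly optimal weights in closed form}

The rescaled weights $x_i=n\varphi(Z_i)p_i/\alpha_0$ are constant precisely for IPW. We will see that, in these variables, \eqref{eq:el} becomes the problem in the next lemma. Throughout, $\one$ is the vector of ones and $\|\cdot\|$ is the Euclidean norm.

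\begin{lemma}
\label{lem:proj}
Let $L$ be a subspace of $\R^n$, and write $\one=y+v$ with $y\in L$ and $v\perp L$. Suppose that $\epsilon=(\sum_iv_i^4)^{1/2}<1$. Then $\sum_i\log x_i$ has a unique maximizer $x$ among the positive vectors in $L$ with $\sum_ix_i=n$, and
\[
\|x-y\|\leq\frac{2\epsilon}{1-\epsilon}.
\]
\end{lemma}

The lemma is deterministic, and its bound involves neither $n$ nor the number of constraints. The vector $y$ consists of regression calibration weights, as in \citet{deville1992}. The bound is an instance of the Newton decrement estimate for self-concordant functions \citep{nesterov1994}, although our proof does not use that theory. Self-concordance has been used for EL computation by \citet{owen2013} and for the analysis of logistic regression by \citet{bach2010}.

\subsection{Minimizers of convex criteria}

\begin{lemma}
\label{lem:argmin}
Let $A_N:\R^q\to\R$ be random convex functions such that, for each fixed $s$,
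\[
A_N(s)=U_N^\T s+\tfrac12s^\T Vs+o_p(1),
\]
where $V$ is positive-definite and $U_N=O_p(1)$. Then $A_N$ attains its minimum with probability tending to one, and any minimizer equals $-V^{-1}U_N+o_p(1)$.
\end{lemma}

The statement is due to \citet{hjort1993}. Our proof uses the cutting-plane idea of \citet{kelley1960}: a subgradient at one point excludes a whole half-space of candidates. For other uses of convexity in M-estimation, see \citet{niemiro1992} and \citet{brunel2025}.

\section{Discussion}
\label{sec:disc}

In the multiplier method, the weights are nonlinear functions of an implicitly defined vector, whose existence and size must be established before anything can be expanded. Here the approximation comes first. It is given by least squares, it satisfies the constraints exactly, and its positivity shows that the EL problem has a solution. Randomness enters only through sums and one maximum of i.i.d.\ variables.

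As in the theorem of \citet{fan2022}, the function $\pi$ is nonrandom and the mean of $h$ is known. Estimating $\pi$ from the first capture, or centering $h$ at its full-data average, is outside Theorem \ref{th:main}. Lemma \ref{lem:proj} still applies in those settings, but the limits of the relevant sums would have to be derived again.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\subsection*{S1\quad Proof of Lemma \ref{lem:proj}}

Since $|v_i|<1$, we have $0<y_i<2$, so $L$ contains a positive vector. The function $\sum_i(\log x_i-x_i)$ is strictly concave, and it tends to $-\infty$ when any coordinate tends to $0$ or $\infty$. It therefore has a unique maximizer $x$ among the positive vectors in $L$. Differentiating along $L$ gives
\begin{equation}
\label{eq:foc}
\sum_i a_i/x_i=\sum_ia_i\qquad\mbox{for all }a\in L.
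\end{equation}
The choice $a=x$ gives $\sum_ix_i=n$. Hence $x$ is also the unique maximizer in the lemma.

Now write $x_i=y_i(1+d_i)$ and choose $a=x-y$, so that $a_i=(1-v_i)d_i$. Since $a\perp v$, equation \eqref{eq:foc} becomes
\[
\sum_i\frac{d_i}{1+d_i}=\sum_ia_i(1+v_i)=\sum_id_i(1-v_i^2).
\]
Subtracting both sides from $\sum_id_i$ yields the identity
\begin{equation}
\label{eq:key}
\sum_i\frac{d_i^2}{1+d_i}=\sum_id_iv_i^2.
\end{equation}
The left side is at least $\|d\|^2/(1+\|d\|)$, because $0<1+d_i\leq1+\|d\|$. The right side is at most $\epsilon\|d\|$ by the Cauchy--Schwarz inequality. Thus $\|d\|\leq\epsilon/(1-\epsilon)$, and $\|x-y\|\leq2\|d\|$ completes the proof. \qed

\subsection*{S2\quad Proof of Lemma \ref{lem:argmin}}

After a linear change of variable we may take $V=I$. Put $c=-U_N$, and let $g$ be a subgradient of $A_N$ at a fixed point $s$. For $\tau>0$ and $e$ a coordinate vector or its negative,
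\[
e^\T g\leq\{A_N(s+\tau e)-A_N(s)\}/\tau=e^\T(s-c)+\tau/2+o_p(1).
\]
As $\tau$ is arbitrary, $g=s-c+o_p(1)$, uniformly over the subgradients at $s$.

Fix $\delta,M>0$ and a finite set $\mathcal G$ that comes within $\delta$ of every point of norm at most $M+4\delta$. Outside an event of probability at most $P(\|c\|>M)+o(1)$, we have $\|c\|\leq M$ and $\|g-(s-c)\|\leq\delta$ for all $s\in\mathcal G$ and all subgradients $g$ at $s$. Consider any $t=c+\rho e$ with $\|e\|=1$ and $\rho\geq6\delta$. Choose $s\in\mathcal G$ within $\delta$ of $c+4\delta e$, and a subgradient $g$ at $s$. Then
\[
\|g-4\delta e\|\leq2\delta,\qquad
\|(t-s)-(\rho-4\delta)e\|\leq\delta\leq(\rho-4\delta)/2.
\]
So $g$ and $t-s$ are nonzero, and each makes an angle of at most $30^\circ$ with $e$. Hence
\[
A_N(t)\geq A_N(s)+g^\T(t-s)>A_N(s),\qquad\mbox{while }\|s-c\|\leq5\delta.
\]
The continuous function $A_N$ therefore attains its infimum, and does so only within $6\delta$ of $c$. Since $c=O_p(1)$, letting $M\to\infty$ completes the proof. \qed

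\subsection*{S3\quad Proof of Theorem \ref{th:main}}

All sums and maxima are over $i\in S$. Write $\varphi_i=\varphi(Z_i)$, $K=B_{\dl h}B_{hh}^{-1}$ and $\Gamma=B_{\dl\dl}-KB_{\dl h}^\T$, and put
\[
u_i=h_e(Z_i)/\varphi_i,\qquad r_i=\dl(Z_i)/\varphi_i-Ku_i,\qquad w_i=(u_i^\T,r_i^\T)^\T.
\]
The vectors $D_iw_i$, $1\leq i\leq N$, are i.i.d.\ with mean zero. By the choice of $K$, their covariance is $W={\rm diag}(B_{hh},\Gamma)$. Therefore
\begin{equation}
\label{eq:limits}
N^{-1/2}\sum w_i\tod\mathcal N(0,W),\qquad
N^{-1}\sum w_iw_i^\T\topr W,\qquad
N^{-1/2}\max\|w_i\|\topr0.
\end{equation}
The last limit holds because, for $\eta>0$, the union bound and Markov's inequality give
\[
P(\max\|w_i\|>\eta\sqrt N)\leq\eta^{-2}\,\e\{D_1\|w_1\|^2I(\|w_1\|>\eta\sqrt N)\}\to0.
\]

\medskip\noindent
{\it Step 1: the weights.}
Put $x_i=n\varphi_ip_i/\alpha_0$ and $L=\{x\in\R^S:\sum x_iu_i=0\}$. The constraint $\sum p_ih_e(Z_i)=0$ says that $x\in L$. Its first coordinate reads $\sum p_i\varphi_i=\alpha_0\sum p_i$, that is, $\sum x_i=n\sum p_i$. Also $\sum\log x_i$ and $\sum\log p_i$ differ by a constant. So \eqref{eq:el} is exactly the problem in Lemma \ref{lem:proj}.

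By \eqref{eq:limits}, $\sum u_iu_i^\T$ is invertible with probability tending to one. The projection of $\one$ onto $L^\perp$ is then given by least squares:
\[
v_i=u_i^\T\beta,\qquad \beta=\Big(\sum u_iu_i^\T\Big)^{-1}\sum u_i=O_p(N^{-1/2}).
\]
Hence $\|v\|^2=\beta^\T\sum u_i=O_p(1)$ and $\epsilon\leq\|v\|\,\|\beta\|\max\|u_i\|=o_p(1)$. By Lemma \ref{lem:proj}, with probability tending to one the solution of \eqref{eq:el} exists, and its rescaled version $x$ satisfies
\begin{equation}
\label{eq:x}
x=\one-v+\Delta,\qquad \|\Delta\|=o_p(1),\qquad \|x-\one\|=O_p(1).
\end{equation}
On the exceptional event we set $x=\one$, which affects no limit below.

\medskip\noindent
{\it Step 2: the score.}
Let $U_N=N^{-1/2}\sum x_i\dl(Z_i)/\varphi_i$. Since $\sum x_iu_i=0$, we have $U_N=N^{-1/2}\sum x_ir_i$, and \eqref{eq:x} gives
\[
U_N=N^{-1/2}\sum r_i-\Big(N^{-1}\sum r_iu_i^\T\Big)\sqrt N\beta+N^{-1/2}\sum\Delta_ir_i.
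\]
The second term is $o_p(1)$ because $W$ is block diagonal. The third has norm at most $\|\Delta\|(N^{-1}\sum\|r_i\|^2)^{1/2}=o_p(1)$. Thus $U_N\tod\mathcal N(0,\Gamma)$.

\medskip\noindent
{\it Step 3: the minimizer.}
The vector $\sqrt N(\hat\theta_\elw-\theta_0)$ minimizes the convex function
\[
A_N(s)=\sum\frac{x_i}{\varphi_i}\big\{\ell(Z_i,\theta_0+s/\sqrt N)-\ell(Z_i,\theta_0)\big\}.
\]
For fixed $s$ and large $N$, we have $A_N(s)=U_N^\T s+\sum x_i\xi_i$, where $\xi_i=\xi(Z_i,s/\sqrt N)/\varphi_i$. As in Theorem 2.1 of \citet{hjort1993}, we compute two moments. Assumption \ref{as:loss} and $\varphi\geq\alpha_{10}$ give
\begin{equation}
\label{eq:xi}
\begin{split}
\e\sum\xi_i&=N\,\e\{\xi(Z,s/\sqrt N)\}\to\tfrac12s^\T Vs,\\
{\rm Var}\Big(\sum\xi_i\Big)&\leq\e\sum\xi_i^2\leq\alpha_{10}^{-1}N\,\e\{\xi^2(Z,s/\sqrt N)\}\to0.
\end{split}
\end{equation}
So $\sum\xi_i\topr s^\T Vs/2$, while $|\sum(x_i-1)\xi_i|\leq\|x-\one\|(\sum\xi_i^2)^{1/2}=o_p(1)$. Lemma \ref{lem:argmin} now shows that the minimizer exists with probability tending to one, and that
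\[
\sqrt N(\hat\theta_\elw-\theta_0)=-V^{-1}U_N+o_p(1).
\]
With Step 2, this proves (b) and consistency. Part (a) follows because $\sqrt N\sum\hat p_i\dl(Z_i)=(N\alpha_0/n)U_N$ and $n/N\topr\alpha_0$.

For (c), apply (b) with the scalar function $h_e=\varphi-\alpha_0$. Then $B_{\dl h}$ becomes $-\alpha_0B_{\dl1}$, and $B_{hh}$ becomes $\alpha_0^2(B_{11}-\alpha_0^{-1})$. The latter is positive, being a diagonal entry of the original $B_{hh}$. Substitution gives $\Sigma_{\elw0}$. \qed

\medskip
Step 3 with $x=\one$, together with the central limit theorem for $U_N$, gives the limit stated for $\hat\theta_\ipw$.

\subsection*{S4\quad Proof of Theorem \ref{th:small}}

Let $m=N/b_N$ and $\psi=b_N\varphi$. Replacing $(\varphi,\alpha_0)$ by $(\psi,b_N\alpha_0)$ does not change \eqref{eq:el}. Make this replacement in Section S3, normalize by $m$ instead of $N$, and form $K$, $\Gamma$ and $W$ from the $C$ matrices. It suffices to check \eqref{eq:limits} and \eqref{eq:xi}.

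For large $N$, the function $\psi$ is uniformly bounded away from $0$ and $\infty$, and $\psi\to\varphi_*$ pointwise. Moreover, $\e\sum f(Z_i)=m\,\e\{\psi(Z)f(Z)\}$ for integrable $f$. This gives \eqref{eq:xi}, with $\inf\psi$ in place of $\alpha_{10}$, and shows that $\e\sum w_i=0$.

Next, $\|w_i\|\leq H(Z_i)$, where $H$ is a fixed multiple of $1+\|h\|+\|\dl\|$ and is square-integrable. By dominated convergence, $m^{-1}\e\sum w_iw_i^\T\to W$. For $M>0$,
\[
m^{-1}\e\sum\|w_i\|^2I\{H(Z_i)>M\}\leq(\sup\psi)\,\e[H^2(Z)I\{H(Z)>M\}].
\]
Taking $M=\eta\sqrt m$ gives Lindeberg's condition, and hence the first and third limits in \eqref{eq:limits}. For the second, split the sum according to whether $H(Z_i)\leq M$. For fixed $M$, the entries of the bounded part of $m^{-1}\sum w_iw_i^\T$ have variance $O(1/m)$. By the last display, the other part has small expected norm when $M$ is large. Steps 1--3 now give the result. \qed

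\end{document}
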